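# A Short Convergence Proof for RMSProp and Adam under Generalized Smoothness and Affine Noise Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of a theorem of Zhang, Zhou and Zou (2025): under coordinate-wise $(L_0,L_1)$-smoothness and coordinate-wise affine noise variance, RMSProp and Adam find an $\epsilon$-stationary point in expectation within $\mathcal O(\epsilon^{-4})$ iterations. We first remove the momentum exactly, by passing to an SGD path whose stepsizes depend on future samples. These stepsizes are almost non-increasing, so their correlation with the gradient can be controlled by one AM–GM inequality and one summation by parts. The same proof covers the original denominator $\sqrt{v_t}+\lambda$, a case those authors left open. It also improves the reported dependence on the stabilizing constant from $\zeta^{-2}$ to $\zeta^{-1}$.

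## 1 Introduction

RMSProp (Hinton et al., 2012) and Adam (Kingma & Ba, 2014) are standard optimizers for neural networks. Both scale each coordinate by a running average of squared gradients, and Adam adds momentum. Their analysis is delicate when the curvature and the noise may both grow with the gradient.

Zhang et al. (2025) established an $\mathcal O(\epsilon^{-4})$ complexity in this setting, the exponent that appears in the lower bound of Arjevani et al. (2023). Their guarantee holds in expectation, has no logarithmic factor, and needs only second moments of the noise. Their proof is long, because momentum, adaptivity and unbounded curvature produce many interacting error terms.

In this paper, we prove the theorem under the same assumptions from four elementary lemmas. One argument handles both algorithms, and no result from the optimization literature is invoked.

### 1.1 Related work

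#### 1.1.1 Relaxed Assumptions

**Affine Noise Variance:** Second moments that grow with the squared gradient are classical for SGD (Bottou et al., 2018). Faw et al. (2022) and Wang et al. (2023b) treated them for AdaGrad. Wang et al. (2023a) treated the coordinate-wise version for Adam on $L$-smooth objectives.

**Generalized Smoothness:** The $(L_0,L_1)$ condition is due to Zhang et al. (2019), and its coordinate-wise form to Crawshaw et al. (2022).

#### 1.1.2 Adaptive Optimizers

Most analyses compare the adaptive stepsize with a surrogate that is known before the current sample is drawn (Zaheer et al., 2018; Ward et al., 2020; Défossez et al., 2020). For AdaGrad, Wang et al. (2023b) showed that the resulting error telescopes. Li et al. (2023) and Jin et al. (2026) handle generalized smoothness through stopping times. Peng et al. (2025) give a simple analysis under further conditions, including that the coordinates of the normalized update are i.i.d. Table 1 lists the closest results.

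| Work | Smoothness | Noise | Guarantee |
|---|---|---|---|
| Wang et al. (2023a) | $L$-smooth | coordinate-wise affine | expectation |
| Li et al. (2023); Hong & Lin (2024) | generalized | light tails | high probability |
| Wang et al. (2024a) | $(L_0,L_1)$ | affine | expectation, scalar stepsize |
| Jin et al. (2026) | growth exponent $p<2$ | second moments | high probability; expectation for $p<1$ |
| Zhang et al. (2025) | coordinate-wise $(L_0,L_1)$ | coordinate-wise affine | expectation, modified denominator |
| This paper | coordinate-wise $(L_0,L_1)$ | coordinate-wise affine | expectation, either denominator |

*Table 1: Analyses of Adam. The $(L_0,L_1)$ condition has growth exponent $p=1$.*

## 2 Preliminaries

We minimize a differentiable function $f:\mathbb R^d\to\mathbb R$. The norm $\|\cdot\|$ is Euclidean. Products, quotients, roots, absolute values and inequalities of vectors are coordinate-wise. We write $h_t=\nabla f(x_t)$ and $\mathcal F_t=\sigma(g_1,\dots,g_{t-1})$.

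**Algorithm 1 (Adam).** Fix $x_1\in\mathbb R^d$, $v_0\ge0$, $m_0=0$, $\eta,\zeta>0$ and $0\le\beta_1<\sqrt{\beta_2}<1$. For $t=1,\dots,T$, draw a stochastic gradient $g_t$ and set
$$
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad x_{t+1}=x_t-\eta_tm_t .
$$

RMSProp is the case $\beta_1=0$. As in Zhang et al. (2025), there is no bias correction. The vectors $\eta_0,\dots,\eta_T$ follow one of two rules:
$$
\eta_t=\frac{\eta}{\sqrt{v_t+\zeta}}\quad\text{(modified)},\qquad\qquad \eta_t=\frac{\eta}{\sqrt{v_t}+\sqrt\zeta}\quad\text{(original)}.
$$
Their theorem concerns the first rule. Since $v_t\ge\beta_2v_{t-1}$, both rules satisfy
$$
\sqrt{\beta_2}\,\eta_t\le\eta_{t-1},\qquad \frac{\eta}{\sqrt{2(v_t+\zeta)}}\le\eta_t\le\frac{\eta}{\sqrt{v_t+\zeta}}. \tag{1}
$$
We use the formula for $\eta_t$ only through (1).

### 2.1 Technical Assumptions

The assumptions are those of Zhang et al. (2025).

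**Assumption 1.** The gap $\Delta=f(x_1)-\inf f$ is finite.

**Assumption 2 (Coordinate-wise affine noise variance).** There are $D_0,D_1\ge0$ such that
$$
\mathbb E[g_t\mid\mathcal F_t]=h_t,\qquad \mathbb E[g_t^2\mid\mathcal F_t]\le\sigma_t^2:=D_0+D_1h_t^2 .
$$

**Assumption 3 (Coordinate-wise $(L_0,L_1)$-smoothness).** For all $x,y\in\mathbb R^d$ and every coordinate $i$,
$$
|\partial_if(x)-\partial_if(y)|\le\Big(\frac{L_0}{\sqrt d}+L_1|\partial_if(x)|\Big)\|x-y\| .
$$

### 2.2 Challenges and Insights

**Challenge 1: momentum.** The usual remedy is to follow an extrapolation of $x_t$ and $x_{t-1}$. When the stepsize varies, this leaves residual terms in $m_t$, and each needs its own estimate.

*Insight 1: give each sample its total weight.* Over the whole run, $g_t$ is applied with the effective stepsize
$$
\gamma_t=(1-\beta_1)\sum_{s=t}^T\beta_1^{s-t}\eta_s\qquad(0\le t\le T+1),
$$
where $0^0=1$ and $\gamma_{T+1}=0$. Thus $x_{T+1}=x_1-\sum_{t=1}^T\gamma_tg_t$. We evaluate $f$ along the partial sums of this expression, and no residual appears.

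**Challenge 2: correlated stepsizes.** The vector $\gamma_t$ depends on $g_t$ and on every later sample. Explicit calculations with differences of square roots are therefore unavailable.

*Insight 2: a one-sided comparison suffices.* There is an $\mathcal F_t$-measurable vector $\Gamma_t\ge\gamma_t$. Since the gap $\Gamma_t-\gamma_t$ is nonnegative, AM–GM replaces the error $(\Gamma_t-\gamma_t)h_tg_t$ by $(\Gamma_t-\gamma_t)\sigma_t^2$, at the cost of a quarter of the descent term. The new expression nearly telescopes. How the gap depends on the samples is irrelevant.

**Challenge 3: unbounded denominators.** Descent controls only a weighted gradient norm, and the weights have no positive lower bound.

*Insight 3: use a tangent line.* Linearizing the square root in the recursion for $v_t$ bounds the average denominator in terms of that same weighted norm.

## 3 Convergence Analysis of RMSProp and Adam

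**Theorem 1 (Informal).** Suppose Assumptions 1–3 hold, and fix any $\beta_1\in[0,1)$. Take $1-\beta_2=\Theta(\epsilon^2)$, $\eta=\Theta(\epsilon^2)$ and any $T=\Omega(\epsilon^{-4})$. For small $\epsilon$ and either stepsize rule,
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|=\mathcal O(\epsilon).
$$

Appendix E contains the formal version, which gives an explicit bound and allows smaller $\eta$. We state the four lemmas here, in three stages, and prove them in Appendices A–D. Assumptions 1–3 are in force throughout. Set
$$
\delta=1-\beta_2,\quad \rho=\sqrt{\beta_2},\quad \theta=\rho-\beta_1,\quad K=\frac{1-\beta_1}{\theta}\ge1,\quad M=\frac{K\eta}{\sqrt\zeta},\quad r=\frac{K\eta\sqrt d}{\theta\sqrt\delta}.
$$
Here $M$ will bound the stepsizes and $r$ the step lengths. In Theorem 1, $M=\mathcal O(\epsilon^2)$ and $r=\mathcal O(\epsilon)$. Also set
$$
c=\sqrt{dD_0+\zeta},\qquad b_t=\sqrt{\|v_t\|_1+c^2},\qquad Q=\frac1T\sum_{t=1}^T\mathbb E\frac{\|h_t\|^2}{b_{t-1}} .
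$$

**Stage I: bounding the weighted gradient norm $Q$.** Our surrogate is $\Gamma_t=K\eta_{t-1}$, which is $\mathcal F_t$-measurable.

**Lemma 1.** For $1\le t\le T$,
$$
\theta(\Gamma_t-\gamma_t)=\gamma_{t-1}-\rho\gamma_t\ge0,\qquad \gamma_{t-1}\le\Gamma_t\le M,\qquad \|\gamma_tg_t\|\le\theta r .
$$

For random vectors $X_1,\dots,X_T$, write $\mathcal A[X_t]=\frac1T\sum_{t=1}^T\sum_{i=1}^d\mathbb E X_{t,i}$. Put $S=\mathcal A[\Gamma_th_t^2]$ and $N=\mathcal A[\Gamma_t\sigma_t^2]$. Conditioning on $\mathcal F_t$ and using $\Gamma_t\le M$ gives
$$
\mathcal A[\Gamma_th_tg_t]=S,\qquad \mathcal A[\Gamma_tg_t^2]\le N\le dD_0M+D_1S. \tag{2}
$$
Appendix B checks that all these expectations are finite.

*Step 1.1: descent along the SGD path.*

**Lemma 2.** We have $\|x_{t+1}-x_t\|\le r$ for $1\le t\le T$, and
$$
\mathcal A[\gamma_th_tg_t]\le\frac\Delta T+\frac{L_0M}{\theta}N+L_1r\,\mathcal A\big[\gamma_t|h_tg_t|\big].
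$$

*Step 1.2: replacing $\gamma_t$ by $\Gamma_t$.* Insight 2 turns Lemma 2 into a bound on $S$, and hence on $Q$.

**Lemma 3.** Let $\kappa=(\delta+L_0M)/\theta+L_1^2r^2$, and suppose that
$$
D_1\Big(\kappa+\frac{2L_1r}{\theta}\Big)\le\frac14. \tag{3}
$$
Then
$$
Q\le U:=\frac{6\Delta}{\eta T}+\frac6{\sqrt\zeta}\Big(\frac{\|\sigma_1\|^2}{\theta T}+dD_0\kappa+\frac{4D_1^2L_0^2r^2}{\theta^2}\Big). \tag{4}
$$

**Stage II: bounding the denominator.**

**Lemma 4.** We have $\displaystyle \frac1T\sum_{t=1}^T\mathbb E\,b_{t-1}\le2c+\frac{2b_0}{\delta T}+D_1Q$.

**Stage III: removing the weights.** With the parameters of Theorem 1, Lemma 3 gives $Q=\mathcal O(\epsilon^2)$, and the bound in Lemma 4 is $\mathcal O(1)$. The Cauchy–Schwarz inequality then yields the theorem.

## 4 Comparison with Existing Works

The closest work is Zhang et al. (2025), whose three-stage plan we keep. Their proof for Adam splits the first-order term into a main part and three errors. It needs separate lemmas for $m_t/\sqrt{v_t}$, $\sum m_t^2/v_t$ and $\sum m_t^2/\sqrt{v_t}$. The last two bring $\ln v_T$ and $\sum\sqrt{v_t}$ into Stage I, so that stage depends on the denominator estimate. That estimate is itself a recursive application of Jensen's inequality.

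In our proof, momentum occurs only in Lemmas 1 and 2, the first two stages are independent, and Stage II is a one-step inequality. Zhang et al. modified the denominator to make a square-root calculation telescope. We do not perform that calculation, which is why both rules are covered. In contrast to Li et al. (2023) and Jin et al. (2026), we need no stopping time or concentration inequality. Those papers work under different, norm-wise assumptions, and our theorem does not imply theirs.

Several ingredients come from earlier work.

- The averaged schedule $\gamma_t$, together with an auxiliary trajectory, was used by Wang et al. (2024b) to compare SGD with and without momentum under deterministic learning rates.
- The summation by parts in Lemma 3 is the telescoping idea of Wang et al. (2023b). They identified monotonicity as its source, although their proof uses the explicit AdaGrad formula.
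- Geometric weights with ratio $\beta_1/\sqrt{\beta_2}$ appear in Wang et al. (2023a).
- Bounds on the denominator by the weighted gradient sum, as in Lemma 4, appear in Wang et al. (2023a) and Li et al. (2024).

Our contribution is to use the averaged schedule when it is random and depends on the future, and to control the correlation by an inequality that tolerates this dependence.

## 5 Conclusion

The total displacement of Adam is that of SGD with almost non-increasing stepsizes that depend on future samples. This description gives a short proof of the $\mathcal O(\epsilon^{-4})$ complexity under coordinate-wise generalized smoothness and affine noise variance, for both denominators. Bias correction can violate (1) and is not treated here.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming* 199.
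- L. Bottou, F. Curtis, J. Nocedal (2018). Optimization methods for large-scale machine learning. *SIAM Review* 60.
- M. Crawshaw, M. Liu, F. Orabona, W. Zhang, Z. Zhuang (2022). Robustness to unbounded smoothness of generalized SignSGD. *NeurIPS*.
- A. Défossez, L. Bottou, F. Bach, N. Usunier (2020). A simple convergence proof of Adam and Adagrad. arXiv:2003.02395.
- M. Faw, I. Tziotis, C. Caramanis, A. Mokhtari, S. Shakkottai, R. Ward (2022). The power of adaptivity in SGD: Self-tuning step sizes with unbounded gradients and affine variance. *COLT*.
- G. Hinton, N. Srivastava, K. Swersky (2012). *Neural Networks for Machine Learning*, Lecture 6.
- Y. Hong, J. Lin (2024). On convergence of Adam for stochastic optimization under relaxed assumptions. arXiv:2402.03982.
- R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, Y. Zhang (2026). Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.
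- D. Kingma, J. Ba (2014). Adam: A method for stochastic optimization. arXiv:1412.6980.
- Haochuan Li, A. Jadbabaie, A. Rakhlin (2023). Convergence of Adam under relaxed assumptions. arXiv:2304.13972.
- Huan Li, Y. Dong, Z. Lin (2024). On the $O(\sqrt d/T^{1/4})$ convergence rate of RMSProp and its momentum extension measured by $\ell_1$ norm. arXiv:2402.00389.
- H. Peng, S. Qin, Y. Yu, F. Jiang, H. Wang, Z. Lin (2025). Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966.
- B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen (2023a). Closing the gap between the upper bound and the lower bound of Adam's iteration complexity. arXiv:2310.17998.
- B. Wang, H. Zhang, Z.-M. Ma, W. Chen (2023b). Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*.
- B. Wang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, W. Chen (2024a). On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. arXiv:2403.15146.
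- R. Wang, S. Malladi, T. Wang, K. Lyu, Z. Li (2024b). The marginal value of momentum for small learning rate SGD. *ICLR*. arXiv:2307.15196.
- R. Ward, X. Wu, L. Bottou (2020). AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR* 21.
- M. Zaheer, S. Reddi, D. Sachan, S. Kale, S. Kumar (2018). Adaptive methods for nonconvex optimization. *NeurIPS*.
- J. Zhang, T. He, S. Sra, A. Jadbabaie (2019). Why gradient clipping accelerates training: A theoretical justification for adaptivity. arXiv:1905.11881.
- Q. Zhang, Y. Zhou, S. Zou (2025). Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. *TMLR*. arXiv:2404.01436.

## A Proof of Lemma 1

Let $1\le t\le T+1$. Applying the first inequality of (1) to each term of $\gamma_t$ gives $\rho\gamma_t\le\gamma_{t-1}$. Splitting off the first term of $\gamma_{t-1}$ gives
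$$
\gamma_{t-1}=\theta\Gamma_t+\beta_1\gamma_t .
$$
Subtracting $\rho\gamma_t$ proves the first claim. In particular $\gamma_t\le\Gamma_t$, so the display and (1) yield $\gamma_{t-1}\le\rho\Gamma_t\le\Gamma_t\le M$.

For $t\le T$ we now have $\gamma_t\le\Gamma_{t+1}=K\eta_t$. Since $v_t\ge\delta g_t^2$, it follows that $\gamma_t|g_t|\le K\eta/\sqrt\delta$. This is the last claim. ∎

## B Proof of Lemma 2

Define
$$
y_t=x_1-\sum_{s<t}\gamma_sg_s,\qquad R_t=\sum_{s\le t}(\beta_1/\rho)^{t-s}\|\gamma_sg_s\|,
$$
where sums start at $s=1$. The geometric weights add up to at most $\rho/\theta\le1/\theta$. Lemma 1 and the inequality $ab\le(a^2+b^2)/2$ therefore give, respectively,
$$
R_t\le r,\qquad \sum_{t=1}^TR_t\|\gamma_tg_t\|\le\frac1\theta\sum_{t=1}^T\|\gamma_tg_t\|^2. \tag{5}
$$

Substitute $m_k=(1-\beta_1)\sum_{s\le k}\beta_1^{k-s}g_s$ into $x_1-x_t=\sum_{k<t}\eta_km_k$. The coefficient of $g_s$, for $s<t$, is $\gamma_s-\beta_1^{t-s}\gamma_t$. Hence
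$$
x_t-y_t=\sum_{s<t}\beta_1^{t-s}\gamma_tg_s,\qquad
x_t-y_{t+1}=\sum_{s\le t}\beta_1^{t-s}\gamma_tg_s,\qquad
x_t-x_{t+1}=\sum_{s\le t}\beta_1^{t-s}(1-\beta_1)\eta_tg_s .
$$
Since $0\le(1-\beta_1)\eta_t\le\gamma_t\le\rho^{s-t}\gamma_s$, all three vectors have norm at most $R_t$.

In particular $\|x_{t+1}-x_t\|\le r$. By Assumption 3, the vectors $h_1,\dots,h_T$ are then bounded by a deterministic constant. So each $g_t$ is square integrable, and all expectations in this paper are finite.

By the mean value theorem, $f(y_t)-f(y_{t+1})=\langle\nabla f(\xi),\gamma_tg_t\rangle$ for some $\xi$ on the segment $[y_t,y_{t+1}]$. This point satisfies $\|\xi-x_t\|\le R_t$. Assumption 3 at $x_t$, together with $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$, gives
$$
\langle h_t,\gamma_tg_t\rangle\le f(y_t)-f(y_{t+1})+L_0R_t\|\gamma_tg_t\|+L_1r\,\|\gamma_th_tg_t\|_1 .
$$
This holds on every sample path, so it does not matter that $y_t$ depends on future samples. Average over $t$, use $y_1=x_1$ and (5), and take expectations:
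$$
\mathcal A[\gamma_th_tg_t]\le\frac\Delta T+\frac{L_0}\theta\mathcal A[\gamma_t^2g_t^2]+L_1r\,\mathcal A\big[\gamma_t|h_tg_t|\big].
$$
Finally, $\gamma_t^2\le M\Gamma_t$ and (2) give $\mathcal A[\gamma_t^2g_t^2]\le MN$. ∎

## C Proof of Lemma 3

Let $w_t=h_t^2g_t^2/\sigma_t^2$. Where a coordinate of $\sigma_t$ vanishes, that coordinate of $g_t$ vanishes almost surely, and we read $0/0$ as $0$. Assumption 2 gives $\mathcal A[\Gamma_tw_t]\le S$.

By AM–GM, $a|h_tg_t|\le w_t/4+a^2\sigma_t^2$ for every $a\ge0$. Apply this with $a=1$ and weight $\Gamma_t-\gamma_t\ge0$, and with $a=L_1r$ and weight $\gamma_t\le\Gamma_t$. Adding the two gives
$$
(\Gamma_t-\gamma_t)|h_tg_t|+L_1r\,\gamma_t|h_tg_t|\le\tfrac14\Gamma_tw_t+L_1^2r^2\,\Gamma_t\sigma_t^2+(\Gamma_t-\gamma_t)\sigma_t^2 .
$$
By (2), $S=\mathcal A[\gamma_th_tg_t]+\mathcal A[(\Gamma_t-\gamma_t)h_tg_t]$. Lemma 2 and the last display therefore imply
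$$
S\le\frac\Delta T+\Big(\frac{L_0M}\theta+L_1^2r^2\Big)N+\frac S4+V,\qquad V:=\mathcal A[(\Gamma_t-\gamma_t)\sigma_t^2]. \tag{6}
$$

It remains to bound $V$. Lemma 1 and $1-\rho\le\delta$ give
$$
\theta V\le\delta N+\mathcal A[(\gamma_{t-1}-\gamma_t)\sigma_t^2].
$$
Summing by parts and dropping the term $-\gamma_T\sigma_T^2$,
$$
\sum_{t=1}^T(\gamma_{t-1}-\gamma_t)\sigma_t^2\le\gamma_0\sigma_1^2+\sum_{t=2}^T\gamma_{t-1}(\sigma_t^2-\sigma_{t-1}^2).
$$
Now use $a^2-b^2\le2|a||a-b|$, Assumption 3 at $x_t$ with $\|x_t-x_{t-1}\|\le r$, and AM–GM:
$$
\sigma_t^2-\sigma_{t-1}^2\le2D_1r|h_t|\Big(\frac{L_0}{\sqrt d}+L_1|h_t|\Big)\le\Big(\frac\theta4+2D_1L_1r\Big)h_t^2+\frac{4D_1^2L_0^2r^2}{\theta d}.
$$
Since $0\le\gamma_{t-1}\le\Gamma_t\le M$, the last three displays give
$$
V\le\frac\delta\theta N+\Big(\frac14+\frac{2D_1L_1r}\theta\Big)S+M\Big(\frac{\|\sigma_1\|^2}{\theta T}+\frac{4D_1^2L_0^2r^2}{\theta^2}\Big). \tag{7}
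$$

Insert (7) into (6). The coefficient of $N$ becomes $\kappa$, and $N\le dD_0M+D_1S$ by (2). The total coefficient of $S$ on the right is then $\frac12+D_1(\kappa+2L_1r/\theta)$, which is at most $\frac34$ by (3). Thus
$$
\frac S4\le\frac\Delta T+M\Big(\frac{\|\sigma_1\|^2}{\theta T}+dD_0\kappa+\frac{4D_1^2L_0^2r^2}{\theta^2}\Big).
$$
By (1), every coordinate of $\Gamma_t$ is at least $K\eta/(\sqrt2\,b_{t-1})$, so $Q\le\sqrt2\,S/(K\eta)$. Since $K\ge1$, $M=K\eta/\sqrt\zeta$ and $4\sqrt2\le6$, we obtain (4). ∎

## D Proof of Lemma 4

The recursion for $v_t$ gives
$$
2b_{t-1}(b_t-b_{t-1})\le b_t^2-b_{t-1}^2=\delta\big(\|g_t\|^2+c^2-b_{t-1}^2\big).
$$
Dividing by $\delta b_{t-1}$ and rearranging,
$$
b_{t-1}\le\frac2\delta(b_{t-1}-b_t)+\frac{\|g_t\|^2+c^2}{b_{t-1}} .
$$
Given $\mathcal F_t$, the last term has expectation at most $2c+D_1\|h_t\|^2/b_{t-1}$, because $dD_0\le c^2$ and $b_{t-1}\ge c$. Take expectations and average over $t$. ∎

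## E Formal Version of Theorem 1 and Its Proof

**Theorem 2.** Suppose Assumptions 1–3 hold, and run Algorithm 1 with either stepsize rule.

**(i)** For all $T\ge1$ and all parameters $0\le\beta_1<\sqrt{\beta_2}<1$, $\eta>0$ satisfying (3),
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le\sqrt{U\Big(2c+\frac{2b_0}{(1-\beta_2)T}+D_1U\Big)},
$$
where $U$ is defined in (4).

**(ii)** Fix any $a_1,a_2,a_3,\theta_0>0$. There are $C,\epsilon_0>0$, depending only on these numbers and on $d,\zeta,L_0,L_1,D_0,D_1,v_0,\|\nabla f(x_1)\|$, with the following property. If $0<\epsilon\le\epsilon_0$ and
$$
1-\beta_2=a_1\epsilon^2,\qquad 0\le\beta_1\le\sqrt{\beta_2}-\theta_0,\qquad 0<\eta\le a_2\epsilon^2,\qquad T\ge\frac{a_3}{\epsilon^2}\max\Big\{\frac\Delta\eta,\,1\Big\},
$$
then $\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|\le C\epsilon$. In particular, $\mathcal O(\epsilon^{-4})$ iterations suffice when $\eta=a_2\epsilon^2$.

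*Proof.* By the Cauchy–Schwarz inequality,
$$
\Big(\frac1T\sum_{t=1}^T\mathbb E\|h_t\|\Big)^2\le Q\cdot\frac1T\sum_{t=1}^T\mathbb E\,b_{t-1}.
$$
Lemmas 3 and 4 now give (i).

In (ii) we have $\theta\ge\theta_0$ and $K\le1/\theta_0$. Hence $M=\mathcal O(\epsilon^2)$, $r=\mathcal O(\epsilon)$ and $\kappa=\mathcal O(\epsilon^2)$, so (3) holds for small $\epsilon$. The condition on $T$ gives $U=\mathcal O(\epsilon^2)$ and $(1-\beta_2)T\ge a_1a_3$. Apply (i). ∎

**Remark 1 (Relation to the original statements).** The formal RMSProp and Adam theorems of Zhang et al. (2025) use parameters of the form in (ii), with particular values of $a_1,a_2,a_3$. Here those values are arbitrary. Their constants also depend on the gap between $\beta_1$ and $\sqrt{\beta_2}$, and are undefined when it vanishes. Our $C$ and $\epsilon_0$ differ from theirs and can be read off from (3) and (i). Any prescribed $\epsilon_0$ is admissible if $a_2\le a_1$ and $a_1$ is small enough.

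**Remark 2 (Dependence on $\zeta$ and $d$).** Fix $\beta_1,L_0,L_1,D_0,D_1,\Delta$, let $\zeta\le1$, and choose
$$
\delta=\frac{\sqrt\zeta\,\epsilon^2}{d^{3/2}},\qquad \eta=\delta\min\{\sqrt\zeta,\,d^{-1/2}\},\qquad T=\Big\lceil\frac{\sqrt d}{\eta\epsilon^2}\Big\rceil .
$$
Then $M$, $r^2$ and $\kappa$ are $\mathcal O(\delta)$, and the terms containing $\sigma_1$ and $b_0$ are of higher order in $\epsilon$. For small $\epsilon$ we get $U=\mathcal O(\epsilon^2/\sqrt d)$, while $c=\mathcal O(\sqrt d)$. The bound in (i) is therefore $\mathcal O(\epsilon)$ with a constant independent of $d$ and $\zeta$, and
$$
T=\mathcal O\Big(\big(d^2\zeta^{-1}+d^{5/2}\zeta^{-1/2}\big)\,\epsilon^{-4}\Big).
$$
The dependence on $\zeta$ reported by Zhang et al. (2025) is $\mathcal O(\zeta^{-2})$.
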